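# Unlearning by Recirculation: The Minor Subspace Attracts Shallow Tanh Autoencoders on Elliptical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Recirculation trains a circular autoencoder with a local rule, and is usually regarded as a substitute for gradient descent. We ask which features it retains when training continues indefinitely. We study the averaged learning equations for one hidden layer of $k$ tanh units, $n>k$ linear outputs and no biases. The data are centered and elliptical, with full-rank covariance and finite moments, for instance Gaussian.

For $k=1$ we prove that, from almost every initial condition, output recirculation ends by projecting the data on a direction of *smallest* variance. From small weights, the encoder first aligns with the principal component and then abandons it. For any $k$, we prove that almost every nearly optimal network with a well-conditioned encoder converges to the projection on the $k$ directions of smallest variance. This is the worst of all linear codes of rank $k$. The conclusions hold for every fixed ratio of learning rates, and for both plain and convex-combination recirculation. In contrast, with one hidden unit, Gaussian data and a sufficiently large initial encoder, error recirculation can select the principal component.

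## 1 Introduction

A learning rule built into a physical system may never be switched off. It therefore matters whether the rule keeps a good representation once it has found one. For gradient flow this is automatic, because the error cannot increase. For a local rule that only resembles gradient descent, it requires proof.

Recirculation [1, 2] is such a rule. The reconstruction produced by an autoencoder is sent through the encoder a second time, and each hidden unit uses the change in its own activity as an error signal. Baldi and Sadowski [2] relate the rule to random backpropagation, prove convergence for linear networks with a scalar input, and report good performance for compressive tanh networks.

In this work, we ask whether a compressive tanh network keeps what recirculation has taught it. We treat the averaged equations with one hidden layer, linear outputs, no biases and elliptical data. In this setting it does not: the network moves from the best subspace to the worst one. We prove this for almost all initial conditions when there is one hidden unit. With any number of hidden units below the input dimension, we prove it for almost all initial conditions in a region containing the well-conditioned, nearly optimal networks.

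The mechanism is simple. The encoder performs a continuous power iteration with the data covariance, at a speed set by the discrepancy between the two passes. With linear units, this speed vanishes once the decoder is optimal. With tanh units, an optimal decoder overshoots small activations and undershoots large ones. The hidden units are more sensitive to the overshoot, so the speed becomes negative and the power iteration runs backwards.

In Section 2 we define the model and review earlier work. In Section 3 we treat one hidden unit and compare output recirculation with error recirculation. Section 4 contains the main theorem, for any number of hidden units. Section 5 discusses the scope of the results.

## 2 Circular Autoencoders and Recirculation

### 2.1 Architecture and Data

We consider the circular architecture $\mathcal A^*[n,k,n]$ with $1\le k<n$, encoder $B\in\mathbb R^{k\times n}$ and decoder $A\in\mathbb R^{n\times k}$. With $f=\tanh$ applied componentwise, let

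$$z=Bx,\qquad h=f(z),\qquad \mathcal E=E|x-Ah|^2 .$$

Here $|\cdot|$ is the Euclidean or Frobenius norm. Derivatives of norms are upper right derivatives, and $c,M$ denote positive constants that may change from line to line.

Throughout, the data are *elliptical*: $x=\Sigma^{1/2}\xi$, where $\Sigma$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. The vector $\xi$ is rotation invariant, is nonzero almost surely, and has identity covariance and finite moments of all orders. For $B$ of full rank, put

$$S=B\Sigma B^\top,\qquad s_i=S_{ii},\qquad L=\Sigma B^\top S^{-1},\qquad \mu_j=E\xi_1^j .$$

The vector $\xi$ is a uniform direction multiplied by an independent radius. This gives the following standard facts [3].

1. The vector $z$ has the law of $S^{1/2}(\xi_1,\dots,\xi_k)^\top$. Moreover $E[x\mid z]=Lz$ and $E[z_j\mid z_i]=S_{ij}z_i/s_i$.
2. The variable $\xi_1$ has a density, which is bounded below near $0$.
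3. Mixed moments of order six are $\mu_6/15$ times their Gaussian values.

The matrix $L$ is the optimal decoder for the linear code $z$. Its error is $\operatorname{tr}\Sigma-\operatorname{tr}(Q\Sigma Q^\top)$, where $Q=S^{-1/2}B\Sigma^{1/2}$ has orthonormal rows. The extreme values of this error over all $B$ of rank $k$ are therefore

$$\mathcal E_{\rm best}=\lambda_1+\dots+\lambda_{n-k},\qquad \mathcal E_{\rm worst}=\lambda_{k+1}+\dots+\lambda_n .$$

They differ unless $\Sigma$ is a multiple of the identity $Id$. A *minor subspace* is a $k$-dimensional invariant subspace on which $\Sigma$ has eigenvalues $\lambda_1,\dots,\lambda_k$. Projecting on it gives the error $\mathcal E_{\rm worst}$.

The infimum of $\mathcal E$ over tanh networks is also $\mathcal E_{\rm best}$. Indeed their outputs lie in a subspace of dimension at most $k$, and small encoders are almost linear.

### 2.2 Local Learning Rules

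As in [2], we average the updates over the data and pass to continuous time. Output recirculation becomes

$$\begin{cases}\dot A=E\big[(x-Ah)h^\top\big]\\[2pt] \dot B=\dfrac{\eta}{\theta}\,E\Big[\big(h-f((1-\theta)z+\theta BAh)\big)x^\top\Big]\end{cases}\tag{1}$$

where $\eta>0$ is the ratio of the learning rates and $0<\theta\le1$. Plain recirculation is the case $\theta=1$ [2, Equation 31], and recirculation of a convex combination (RCC) is the case $\theta<1$. The variants CCR and CCRCC of [2] multiply these updates by positive constants, so they are also covered. The vector field is smooth and grows at most linearly, so it defines a global flow of diffeomorphisms.

Let $W=BA$, and define

$$C(S)=E[hh^\top],\qquad W_*(S)=E[zh^\top]C^{-1},$$

$$N(S,W)=\theta^{-1}E\big[(h-f((1-\theta)z+\theta Wh))z^\top\big],\qquad K=NS^{-1}.$$

Conditioning on $z$ turns Equation 1 into

$$\dot A=(LW_*-A)C,\qquad \dot B=\eta KB\Sigma .\tag{2}$$

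Thus the decoder relaxes towards its least-squares value $LW_*$, while the encoder performs a power iteration with gain $\eta K$. Linear units would give $W_*=Id$ and $K=Id-W$. Since $BL=Id$, every pair $(L,B)$ would then be an equilibrium. The drift studied below is caused by the non-linearity.

Earlier work bears on this system in three ways.

1. **Recirculation.** The comparisons with gradient descent in [1, 2] assume symmetric weights, and the convergence theorems of [2] concern linear units and a scalar input. Later studies such as [4] train non-linear circular autoencoders experimentally. We know of no previous determination of the limit of non-linear recirculation.
2. **Gradient descent.** The optimality of the principal subspace is classical [5, 6]. Using methods of statistical physics, Refinetti and Goldt [7] found that sigmoidal autoencoders trained by gradient descent align with the principal subspace, after which the encoder shrinks and the decoder grows with exponent about $1/6$. We find the same exponent, with the opposite subspace.
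3. **Other subspace rules.** Lipshutz and Lipshutz [8] analyze a linear Hebbian network in two phases, an orthonormalization followed by a gradient flow. Our proof in Section 4 has a similar outline. The log-determinant that recirculation turns out to minimize is essentially the one that Miao and Hua [9] maximize to find the principal subspace.

## 3 Circular Autoencoder: Analysis of the Non-Linear $\mathcal A^*[n,1,n]$ Case

Write $A=a$, $B=b^\top$, $s=b^\top\Sigma b$ and $w=b^\top a$. The set $b=0$ is invariant, and we assume $b(0)\ne0$. Equation 2 gives

$$b(t)=e^{\tau(t)\Sigma}b(0),\qquad \dot\tau=\eta N(s,w)/s,\qquad \dot a=C(a_*-a),\tag{3}$$

where $\tau(0)=0$ and $a_*=w_*(s)\Sigma b/s$.

### 3.1 Output Recirculation

We first show that the gain is negative whenever the decoder is optimal.

**Lemma 3.1** *For every $s>0$ we have $\partial_wN<0$, $N(s,1)>0$ and $N(s,w_*(s))<0$.*

**Proof.** Since $f$ is odd, we may replace $z$ by $|z|$ and assume $z>0$. The first two claims follow from $f'>0$ and $0<f(z)<z$. The latter also gives $w_*>1$.

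The ratio $z/f(z)$ increases from $1$ to $\infty$, so there is a unique $z_*>0$ with $z_*=w_*f(z_*)$. The residual $e=z-w_*f(z)$ has the sign of $z-z_*$ and satisfies $E[ef(z)]=0$. For $z\ne z_*$, the point $\tilde z=z-\theta e$ lies strictly between $z$ and $z_*$. Writing $f[\cdot,\cdot]$ for divided differences, strict concavity gives, on both sides of $z_*$,

$$\theta^{-1}\big(f(z)-f(\tilde z)\big)=e\,f[z,\tilde z]<e\,f[z,z_*].$$

Let $g(y)=1/f(1/y)$ for $y>0$. Then $g'(1/z)=(z/\sinh z)^2$, so $g$ is convex, and $\varphi(z)=g[1/z,1/z_*]$ is decreasing in $z$. Direct substitution shows that $zf[z,z_*]=f(z)\varphi(z)/w_*$. Hence

$$w_*N(s,w_*)<E[ef(z)\varphi(z)]=E\big[ef(z)(\varphi(z)-\varphi(z_*))\big]\le0.\qquad\blacksquare$$

It follows that every trajectory has at most one phase of learning, followed by an endless phase of unlearning.

**Theorem 3.2** *Consider Equation 1 with $k=1$, the data of Section 2.1, any $a(0)$ and any $b(0)\neq0$.*

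1. *There is a finite $t_*\ge0$ such that $\tau$ increases on $[0,t_*]$ and afterwards decreases to $-\infty$.*
2. *If $b(0)$ has a nonzero component in the eigenspace of $\lambda_1$, then $b/|b|$ converges to a unit vector $u$ of that eigenspace. The reconstruction converges in mean square to $uu^\top x$, and $\mathcal E\to\mathcal E_{\rm worst}$.*
3. *Suppose $(a(0),b(0))=\epsilon(a_0,b_0)$, where $b_0$ has a nonzero component in the eigenspace of $\lambda_n$. Then, as $\epsilon\downarrow0$, the direction of $b(t_*)$ converges to a unit vector of that eigenspace.*

**Proof.** Suppose $N=0$ at some time. Then $\dot b=0$, and $w<w_*$ by Lemma 3.1. Thus $\dot w=C(w_*-w)>0$ and $\dot N<0$. So $N$ vanishes at most once, passing from positive to negative values, and $\tau$ has a limit in $[-\infty,\infty]$. We examine the three possibilities.

*The limit is finite.* Then $b$ has a nonzero limit and $a-a_*\to0$. By Lemma 3.1, $\dot\tau$ tends to a negative number, which is a contradiction.

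*The limit is $+\infty$.* Then $N>0$ at all times, $s\to\infty$, and $b/|b|$ tends to a unit eigenvector $u$ with some eigenvalue $\lambda$. Put $m=E|\xi_1|$. We have $C\to1$ and $w_*/\sqrt s\to m$. Hence $a_*$ and $a$ both tend to $m\sqrt\lambda\,u$, and $w/\sqrt s\to m$.

Now split the expectation defining $N$. The event $|z|\ge1$ contributes at most $\theta^{-1}\sqrt s\,(1-f(\theta wf(1)))=O(e^{-c\sqrt s})$. On $|z|\le1$ the integrand is eventually nonpositive. On $\frac12\le|z|\le1$ it is eventually below $-c$, and this event has probability at least $c/\sqrt s$. So $N$ becomes negative, which is again a contradiction.

*The limit is $-\infty$.* This is the only remaining case, which proves part 1.

For part 2, Equation 3 gives $b\to0$ and $b/|b|\to u$. Thus $w_*\to1$ and $|b|\,|a_*|\to1$. For $t>t_0>t_*$, the vector $a(t)$ is a weighted average of $a(t_0)$ and the vectors $a_*(t')$ with $t_0\le t'\le t$. Since $|b|$ decreases to zero, taking $t_0$ large gives $\limsup|a||b|\le1$. On the other hand, $N<0$ implies $b^\top a>1$. Therefore $|b|a\to u$, and $af(b^\top x)\to uu^\top x$ in mean square.

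For part 3, note that $N/s\to1-w$ as $s\to0$, uniformly for bounded $w$. Choose $r>0$ so that $\dot\tau\ge\eta/4$ when $|b|\le r$ and $|w|\le\frac12$. While these bounds hold,

$$\tfrac{d}{dt}|b|\ge\tfrac14\eta\lambda_1|b|,\qquad \tfrac{d}{dt}|a|\le C|a_*|\le\lambda_n|b|,$$

and so $|a|\le\epsilon|a_0|+4\lambda_nr/(\eta\lambda_1)$. If $r$ and $\epsilon$ are small, $|w|\le|a||b|$ stays below $\frac12$ until $|b|$ reaches $r$. Thus $|b(t_*)|\ge r$, which forces $\tau(t_*)\to\infty$ as $\epsilon\downarrow0$. The claim follows from Equation 3. $\blacksquare$

### 3.2 Error Recirculation

Error recirculation [2, Equation 18] keeps the decoder rule and uses $\dot b=\eta E[f(b^\top(x-ah))\,x]$. With linear units it coincides with output recirculation. With a tanh unit, the two rules can take the same initial condition to opposite ends of the spectrum.

**Theorem 3.3** *Let $k=1$ and let the data be Gaussian. There is $s_0$ with the following property. Suppose that $s(0)\ge s_0$, that $w(0)\le w_*(s(0))$ (for instance $a(0)=0$), and that $b(0)$ has a nonzero component in the eigenspace of $\lambda_n$. Then, under error recirculation, $|b|\to\infty$, the direction of $b$ converges to a vector of that eigenspace, and $\mathcal E\to\operatorname{tr}\Sigma-\frac2\pi\lambda_n$.*

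**Proof.** Equation 3 holds with $N$ replaced by $N^e=E[zf(z-wf(z))]$, and $\partial_wN^e<0$. With $m=\sqrt{2/\pi}$, dominated convergence gives

$$\lim_{s\to\infty}\frac{N^e(s,w_*(s))}{\sqrt s}=E\big[|\xi_1|\operatorname{sign}(|\xi_1|-m)\big]=m(2e^{-1/\pi}-1)>0 .$$

Choose $s_0$ so that $N^e(s,w_*(s))>0$ for all $s\ge s_0$. Then $N^e>0$ initially. At a first zero of $N^e$ we would have $s\ge s_0$, hence $w>w_*$, $\dot w<0$ and $\dot N^e>0$. This is impossible, so $\tau$ increases forever. A finite limit is excluded as in the previous proof. Therefore $\tau\to\infty$, $b/|b|$ tends to an eigenvector $u$ for $\lambda_n$, and $a\to m\sqrt{\lambda_n}\,u$. The reconstruction tends to $m\sqrt{\lambda_n}\,u\operatorname{sign}(u^\top x)$, which has the stated error. $\blacksquare$

## 4 Circular Autoencoder: Analysis of the Non-Linear $\mathcal A^*[n,k,n]$ Case

With several hidden units the gain is a matrix, and the sign argument of Section 3 is no longer available. We must also show that the units do not collapse onto a common direction.

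### 4.1 The Equations near the Linear Regime

Let

$$\sigma=\tfrac1k\operatorname{tr}S,\qquad T=B\Sigma L=B\Sigma^2B^\top S^{-1},\qquad V=A-LW,\qquad v=\sqrt\sigma\,V .$$

Note that $BV=0$. In this section $\sigma$ is small, and $O(\cdot)$ bounds are uniform when $|W-Id|\le1$, $|v|\le1$ and the condition number $\operatorname{cond}(B)$ is bounded.

We have $f(\sqrt\varepsilon\,y)/\sqrt\varepsilon=y\chi(\varepsilon y^2)$, where $\chi(y)=\tanh(\sqrt y)/\sqrt y$ has bounded derivatives of all orders on $[0,\infty)$. Consequently $C(\varepsilon S)/\varepsilon$, $W_*(\varepsilon S)$ and $K(\varepsilon S,W)$ are smooth in $(S,W,\varepsilon)$ up to $\varepsilon=0$. At $\varepsilon=0$ they equal $S$, $Id$ and $Id-W$. In particular,

$$K=Id-W+O(\sigma),\qquad \partial_WK=-Id+O(\sigma),\qquad \partial_SK=O(1),\tag{4}$$

so $K$ can replace $W$ as a coordinate.

Let $\gamma=(\mu_6-\mu_4^2)/9$. This is positive by the Cauchy–Schwarz inequality, and equals $2/3$ for Gaussian data. Define the cubic matrix function

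$$G(S)_{ij}=\gamma(s_is_j-3s_i^2)S_{ij}-\tfrac{2\mu_6}{45}(s_is_j-S_{ij}^2)S_{ij}.\tag{5}$$

**Lemma 4.1** *With $\rho=\sigma^4+|K|(\sigma+|K|+|v|)$, we have*

$$\dot K=-\eta KT+G(S)+O(\rho),\qquad \dot V=-VC+O(|K|/\sqrt\sigma).\tag{6}$$

*Moreover, $\dot K$ and $\sqrt\varepsilon\,\dot V$ are smooth functions of $(B/\sqrt\varepsilon,\,K,\,\sqrt\varepsilon\,V,\,\varepsilon)$ up to $\varepsilon=0$.*

**Proof.** We first compute $K_*=K(S,W_*)$. Expansions of random variables below hold in every $L^j$ norm with $j<\infty$.

The vector $e=z-W_*h$ is the residual of $z-h$ after linear regression on $h$. We have $z_i-h_i=z_i^3/3+O(\sigma^{5/2})$, and the linear regression of $z_i^3$ on $z$ is $\mu_4s_iz_i$. Hence

$$e_i=\bar e_i+O(\sigma^{5/2}),\qquad \bar e_i=(z_i^3-\mu_4s_iz_i)/3 .$$

Taylor's formula, with $|f''(y)|\le2|y|$, gives

$$\theta^{-1}\big(f(z_i)-f(z_i-\theta e_i)\big)=(1-z_i^2)e_i+O(\sigma^{7/2}).$$

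Since $E[ez^\top]=E[ee^\top]$, it follows that

$$N(S,W_*)_{ij}=E[\bar e_i\bar e_j]-E[z_i^2\bar e_iz_j]+O(\sigma^4).$$

Conditioning on $z_i$ shows that the second expectation is $3\gamma s_i^2S_{ij}$. The first is

$$\tfrac19\Big(\tfrac{\mu_6}{15}(9s_is_jS_{ij}+6S_{ij}^3)-\mu_4^2s_is_jS_{ij}\Big).$$

Their difference is $G(S)_{ij}$. Thus $K_*=O(\sigma^2)$ and $K_*C=G(S)+O(\sigma^4)$.

Next, Equation 2 gives the exact identities

$$\dot W=\eta K(TW+B\Sigma V)+(W_*-W)C,\qquad \dot V=-VC-\tfrac{d(LB)}{dt}A .$$

By Equation 4, $W_*-W=K-K_*+O(\sigma|K-K_*|)$. Hence $\dot W=\eta KT-G(S)+O(\rho)$. Since $\dot S=O(\sigma|K|)$, the chain rule and Equation 4 give the formula for $\dot K$. The formula for $\dot V$ follows from $d(LB)/dt=O(|K|)$ and $A=O(\sigma^{-1/2})$. The smoothness claim follows from the same exact identities and the smoothness noted before Equation 4. $\blacksquare$

### 4.2 Whitening of the Hidden Layer

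Equation 6 contains three time scales. The gain $K$ relaxes at a rate of order $1$ towards $G(S)T^{-1}/\eta$, the variable $V$ relaxes at a rate of order $\sigma$, and the encoder then moves at a relative rate of order $\sigma^3$. This suggests studying the slow vector field

$$F(B)=G(S)T^{-1}B\Sigma .$$

Along $\dot B=F(B)$, the covariance $S$ obeys a closed equation in which $\Sigma$ does not appear:

$$\dot S=G(S)S+SG(S)^\top.\tag{7}$$

We measure its anisotropy by $\psi=k\log\sigma-\log\det S$, the negative logarithm of Mauchly's sphericity statistic [10]. Bounding $\psi$ is equivalent to bounding $\operatorname{cond}(B)$. On each sublevel set, $\psi$ is comparable to $|S/\sigma-Id|^2$.

**Lemma 4.2** *On each sublevel set of $\psi$, Equation 7 implies*

$$-M\sigma^4\le\dot\sigma\le-4\gamma\sigma^4,\qquad \dot\psi\le-c\sigma^3\psi .$$

**Proof.** From Equation 5, using $S_{ij}^2\le s_is_j\le(s_i^2+s_j^2)/2$, we obtain

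$$\operatorname{tr}G=-2\gamma\sum_is_i^3,\qquad \operatorname{tr}(GS)\le-2\gamma\sum_{i,j}s_i^2S_{ij}^2 .$$

Since $k\dot\sigma=2\operatorname{tr}(GS)$ and $\sum_i s_i^4\ge k\sigma^4$, the upper bound on $\dot\sigma$ follows. The lower bound follows from homogeneity. Finally,

$$\dot\psi=\frac2\sigma\operatorname{tr}(GS)-2\operatorname{tr}G\le-\frac{4\gamma}{\sigma}\Big(\sum_{i\ne j}s_i^2S_{ij}^2+\sum_i(s_i^3-\sigma^3)(s_i-\sigma)\Big).$$

On a sublevel set we have $s_i\ge c\sigma$, so the bracket is at least $c\sigma^2|S-\sigma Id|^2$. $\blacksquare$

### 4.3 Convergence to the Minor Subspace

Let $\mathcal U(\kappa,\delta)$ be the set of networks for which $B$ has full rank and

$$\operatorname{cond}(B)\le\kappa,\qquad |B|\le\delta,\qquad |A-L|\,|B|\le\delta .$$

No condition is placed on the row space of $B$. In particular, any encoder with $\operatorname{cond}(B)\le\kappa$, scaled down and paired with its least-squares decoder, belongs to this set. The next theorem concerns the full system, with no separation of time scales assumed.

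**Theorem 4.3** *Consider Equation 1 with $1\le k<n$ and the data of Section 2.1. For every $\eta>0$, $\theta\in(0,1]$ and $\kappa>1$ there is $\delta>0$ such that the following hold.*

1. *For every initial condition in $\mathcal U(\kappa,\delta)$, we have $(12\gamma t)^{1/3}S(t)\to Id$. The matrix $t^{1/6}B(t)$ converges, and the row space $\mathcal R$ of its limit is invariant under $\Sigma$. The reconstruction converges in mean square to the orthogonal projection of $x$ on $\mathcal R$.*
2. *For Lebesgue-almost every initial condition in $\mathcal U(\kappa,\delta)$, the space $\mathcal R$ is a minor subspace, and so $\mathcal E\to\mathcal E_{\rm worst}$.*
3. *If $\mathcal R$ is a minor subspace and $\lambda_k<\lambda_{k+1}$, the largest angle between $\mathcal R$ and the row space of $B(t)$ is at most $t^{-(\lambda_{k+1}/\lambda_k-1)/6+o(1)}$.*

**Proof.** We proceed in five steps.

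*Step 1: The solution stays near the linear regime.* Let $\psi_0$ be an upper bound for $\psi$ when $\operatorname{cond}(B)\le\kappa$. Consider the region

$$\psi\le\psi_0+1,\qquad \sigma\le r,\qquad |W-Id|\le r,\qquad |v|\le r .$$

We choose $r$ small and then $\delta$ much smaller. Until these choices are made, constants do not depend on $r$ or $\delta$. Initially $\sigma$, $|W-Id|$, $|K|$ and $|v|$ are $O(\delta)$. The estimates below hold as long as the solution stays in the region. There, the derivatives of $\log\sigma$ and $S/\sigma$ are $O(|K|)=O(r)$, so $\sigma$ cannot vanish in finite time.

Put $\|K\|^2=\operatorname{tr}(KSK^\top)/\sigma$. Because $TS=B\Sigma^2B^\top\succeq\lambda_1S$, Equation 6 gives $\frac d{dt}\|K\|\le-c\|K\|+M\sigma^3$. Also $\frac d{dt}\sigma^3=O(r\sigma^3)$. For a suitable $M'$, the quantity $X=\|K\|-M'\sigma^3$ therefore satisfies $\dot X\le-cX$. Hence

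$$|K|\le M(\delta e^{-ct}+\sigma^3),\qquad \rho\le M(\delta e^{-ct}+r\sigma^3).\tag{8}$$

Since $C\succeq c\sigma Id$, Equation 6 also gives

$$\tfrac d{dt}|v|\le-c\sigma|v|+M|K|.\tag{9}$$

For small $r$ this implies $\frac d{dt}(|v|-\sigma)\le-c\sigma(|v|-\sigma)+M\delta e^{-ct}$. Thus $|v|\le\sigma+M\delta$.

To remove the fast motion of the encoder, set

$$\tilde B=B+KT^{-1}B\Sigma .$$

On differentiating, the two terms $\pm\eta KB\Sigma$ cancel, and we obtain $d\tilde B/dt=F(\tilde B)+O(\sqrt\sigma\rho)$. The quantities associated with $\tilde B$ satisfy $\tilde\sigma=\sigma(1+O(|K|))$ and $\tilde\psi=\psi+O(|K|)$. Lemma 4.2 and Equation 8 now give

$$\tfrac d{dt}\log\tilde\sigma=-\alpha(t)\tilde\sigma^3+O(\delta e^{-ct}),\qquad c\le\alpha(t)\le M,\tag{10}$$

$$\tfrac d{dt}\tilde\psi\le-c\tilde\sigma^3(\tilde\psi-Mr)+M\delta e^{-ct}.$$

It follows that $\sigma\le M\delta$ and $\psi\le\psi_0+M(r+\delta)$. Consequently $|W-Id|+|v|\le M\delta$. With our choice of $r$ and $\delta$, the solution never reaches the boundary of the region.

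The error term in Equation 10 is integrable, so it can be absorbed into a factor of $\tilde\sigma$ that is bounded above and below. The inverse cube of the resulting quantity has a derivative lying between two positive constants. Using Equations 8 and 9 again, we conclude that as $t\to\infty$,

$$\sigma\asymp t^{-1/3},\qquad K=O(t^{-1}),\qquad v=O(t^{-2/3}).$$

*Step 2: Rescaling.* For large $t$, put $\varepsilon=t^{-1/3}$ and

$$p=t^{1/6}B,\qquad \hat S=p\Sigma p^\top,\qquad y=tK-G(\hat S)T^{-1}/\eta,\qquad q=t^{1/6}V .$$

The matrix $T$ is unchanged by scaling, so it is a function of $p$. By Step 1, $p$ stays in a compact set of full-rank matrices, $y$ is bounded, and $q\to0$. Equations 2 and 6 become

$$\begin{cases}t\,\dot p=p/6+F(p)+\eta\,yp\Sigma\\ \dot y=-\eta\,yT+\varepsilon R_1\\ t^{1/3}\dot q=-q\hat S+\varepsilon R_2 .\end{cases}\tag{11}$$

Here $R_1$ and $R_2$ are smooth in $(p,y,q,\varepsilon)$ up to $\varepsilon=0$, on the manifold $pq=0$. Indeed, by Lemma 4.1, the expressions $\dot K+\eta KT-G(S)$ and $\sqrt\varepsilon\,\dot V+\varepsilon^2q\hat S$ are smooth in these variables. They are $O(\varepsilon^4)$ and $O(\varepsilon^3)$ respectively, so they are divisible by these powers by Taylor's theorem.

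Applying the weighted norm of Step 1 to $y$ gives $\frac d{dt}\|y\|\le-c\|y\|+M\varepsilon$. Hence $y=O(t^{-1/3})$.

*Step 3: Convergence.* Let a prime denote differentiation with respect to $\zeta=\log t$. Call a quantity *negligible* if it is $O(e^{-\nu\zeta})$ for some $\nu>0$. Up to a negligible term, $p'=p/6+F(p)$.

Since $\psi$ is scale invariant, Lemma 4.2 gives $\psi'\le-c\psi+O(e^{-\zeta/3})$. So $\hat S-\hat\sigma Id$ is negligible, where $\hat\sigma=\operatorname{tr}\hat S/k$. Because $G(\hat\sigma Id)=-2\gamma\hat\sigma^3Id$, we have, up to negligible terms,

$$\hat\sigma'=\hat\sigma/3-4\gamma\hat\sigma^4,\qquad(\hat\sigma^{-3})'=-\hat\sigma^{-3}+12\gamma .$$

Put $s_\infty=(12\gamma)^{-1/3}$. Then $\hat S-s_\infty Id$, $G(\hat S)+Id/6$ and $\hat S'$ are all negligible.

The matrix $Q=\hat S^{-1/2}p\Sigma^{1/2}$ lies on the compact manifold $QQ^\top=Id$, and satisfies

$$Q'=\tfrac16\big(Q-(Q\Sigma Q^\top)^{-1}Q\Sigma\big)+O(e^{-\nu\zeta})=-\nabla\Phi(Q)+O(e^{-\nu\zeta}).\tag{12}$$

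Here

$$\Phi(Q)=\tfrac1{12}\log\det(Q\Sigma Q^\top),$$

and the gradient is taken along the manifold in the Frobenius metric.

We conclude by the usual argument for perturbed analytic gradient systems [11]. Put $\omega=|\nabla\Phi|+e^{-\nu\zeta}$ and $\Theta=\Phi(Q)+Me^{-2\nu\zeta}$. For large $M$ we have $\Theta'\le-c\omega^2$, so $\Theta$ decreases to a limit $\Phi_\infty$. The function $\Phi$ is analytic on a compact analytic manifold. The Łojasiewicz inequality [12] therefore provides $\beta\in[\frac12,1)$ such that $|\Phi-\Phi_\infty|^\beta\le M|\nabla\Phi|$ wherever $|\Phi-\Phi_\infty|$ is small. Thus, eventually,

$$(\Theta-\Phi_\infty)^\beta\le M\omega,\qquad\text{and so}\qquad\big((\Theta-\Phi_\infty)^{1-\beta}\big)'\le-c\omega .$$

Hence $\omega$ is integrable, and $Q$ converges to a critical point of $\Phi$. At such a point $Q\Sigma=(Q\Sigma Q^\top)Q$, so its row space $\mathcal R$ is invariant. It follows that $p$ converges to a matrix $p_\infty$ with the same row space.

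Finally, $W\to Id$ and $q\to0$. Therefore $Ah=(LW+V)h$ converges in mean square to $s_\infty^{-1}\Sigma p_\infty^\top p_\infty x$, which is the orthogonal projection of $x$ on $\mathcal R$. This proves part 1.

*Step 4: Other invariant subspaces are almost never reached.* At $p_\infty$, the matrix $T_\infty=p_\infty\Sigma^2p_\infty^\top/s_\infty$ is symmetric and satisfies $T_\infty p_\infty=p_\infty\Sigma$. Its eigenvalues are those of $\Sigma$ on $\mathcal R$.

Suppose that $\mathcal R$ is not minor. Then there are eigenvectors $u\in\mathcal R$ and $\bar u\perp\mathcal R$ with eigenvalues $\lambda>\bar\lambda$. Let $J$ be the derivative of $p/6+F(p)$ at $p_\infty$. Since $p_\infty\bar u=0$, the perturbation $Z=p_\infty u\bar u^\top$ changes neither $\hat S$ nor $T$ to first order. Hence

$$JZ=\tfrac16\big(Z-T_\infty^{-1}Z\Sigma\big)=\tfrac16(1-\bar\lambda/\lambda)Z,$$

and $J$ has a positive eigenvalue.

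Equation 11 is not autonomous and has three time scales, so we give the classical invariant cone argument directly. Split $\mathbb R^{k\times n}=H_+\oplus H_-$ into the invariant subspaces of $J$ whose eigenvalues have positive and nonpositive real parts. Choose $\mu>0$ and an inner product making them orthogonal, such that

$$\langle JZ,Z\rangle\ge4\mu\langle Z,Z\rangle\ \text{ on }H_+,\qquad\langle JZ,Z\rangle\le\mu\langle Z,Z\rangle\ \text{ on }H_- .$$

In this step, differences in $p$ are measured with this inner product.

Near $p_\infty$, replace the columns of $q$ by their orthogonal projections on $\ker p_\infty$. This projection is invertible on $\ker p$, so it removes the constraint $pq=0$, and it preserves the form of Equation 11. For each large $t$, the triple $(p,y,q)$ is now a system of local coordinates for $(A,B)$.

Consider two solutions that remain in a ball $\mathcal B$ centered at $(p_\infty,0,0)$ for all $t\ge t_1$. Their difference satisfies

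$$t\,\Delta\dot p=J\Delta p+\eta\,\Delta y\,p_\infty\Sigma+r_0,\qquad \Delta\dot y=-\eta\,\Delta y\,T_\infty+r_1,\qquad t^{1/3}\Delta\dot q=-s_\infty\Delta q+r_2 .$$

If $\mathcal B$ is small and $t_1$ is large, each $|r_i|$ is at most an arbitrarily small multiple of $|\Delta p|+|\Delta y|+|\Delta q|$. Fix $\Lambda$ such that $|\eta\,\Delta y\,p_\infty\Sigma|\le\frac\mu2\Lambda|\Delta y|$, and put

$$d_+=|\Delta p_+|,\qquad d_-=\max\big(|\Delta p_-|,\ \Lambda|\Delta y|,\ |\Delta q|\big).$$

We can then choose $\mathcal B$ and $t_1$ so that, whenever $d_-\le d_+$ and $d_+>0$:

- $t\,\dot d_+\ge3\mu d_+$;
- $t\frac d{dt}|\Delta p_-|\le2\mu d_+$;
- each of $\Lambda|\Delta y|$ and $|\Delta q|$ has a negative derivative if it equals $d_+$.

So the inequality $d_-<d_+$, once true, persists. It then forces $d_+\ge ct^{3\mu}$, which is impossible inside $\mathcal B$. Therefore $d_+\le d_-$ at time $t_1$ for every such pair. The time-$t_1$ positions of all these solutions thus lie on a Lipschitz graph of positive codimension, which is a null set. Their initial conditions also form a null set, since the flow is a diffeomorphism.

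Countably many such open balls cover all the non-minor limits, and it suffices to consider integer values of $t_1$. This proves part 2.

*Step 5: The rate.* By Steps 2 and 3, $\eta tK\to-T_\infty^{-1}/6$. If $\mathcal R$ is minor, then $T_\infty^{-1}\succeq Id/\lambda_k$. Let $u_j$ be an eigenvector for $\lambda_j$, with $j>k$. Equation 2 gives $\frac d{dt}Bu_j=\eta\lambda_jKBu_j$, and hence $|Bu_j|\le t^{-\lambda_j/(6\lambda_k)+o(1)}$. All singular values of $B$ are of order $t^{-1/6}$, so part 3 follows. $\blacksquare$

For Gaussian data, part 1 reads $S(t)\sim\frac12t^{-1/3}Id$. The constant does not depend on $\Sigma$, $\theta$ or $\eta$. Thus a smaller constant learning rate for the encoder changes neither the generic limit nor this asymptotic law.

### 4.4 Nearly Optimal Networks

A tanh network can approach the optimal error only by operating near its linear regime. As a result, good performance places a well-conditioned network in the region covered by Theorem 4.3.

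**Theorem 4.4** *In the setting of Theorem 4.3, for every $\kappa>1$ there is $\delta'>0$ with the following property. For almost every initial condition satisfying*

$$\operatorname{cond}(B)\le\kappa,\qquad\mathcal E\le\mathcal E_{\rm best}+\delta',$$

*the error converges to $\mathcal E_{\rm worst}$. This set of initial conditions has nonempty interior.*

**Proof.** It suffices to show that the set is contained in $\mathcal U(\kappa,\delta)$ when $\delta'$ is small. Since $E[x\mid z]=Lz$,

$$\mathcal E=E|x-Lz|^2+E|Lz-Ah|^2 .$$

The first term is at least $\mathcal E_{\rm best}$, so the second is at most $\delta'$. Multiplying by $B$ gives $E|z-Wh|^2\le M\sigma\delta'$.

Since $S\succeq c\sigma Id$, every unit vector of $\operatorname{span}(z_1,\dots,z_k)$ in $L^2$ lies within $M\sqrt{\delta'}$ of $\operatorname{span}(h_1,\dots,h_k)$. Both spaces have dimension $k$, so the same holds with their roles exchanged. The projection of $h_i$ on the first space is a multiple of $z_i$. Hence the correlation of $z_i$ and $h_i$ tends to $1$ as $\delta'\to0$.

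This is the correlation of $\xi_1$ and $f(\sqrt{s_i}\,\xi_1)$. It is continuous in $s_i$, is smaller than $1$ for $s_i>0$, and tends to $E|\xi_1|<1$ as $s_i\to\infty$. Therefore $\sigma\to0$ uniformly on the set as $\delta'\to0$.

Projecting $Lz-Ah$ on the span of the $h_i$ gives $E|(LW_*-A)h|^2\le\delta'$. Since $C\succeq c\sigma Id$ and $W_*=Id+O(\sigma)$, we obtain $|A-L||B|=O(\sqrt{\delta'}+\sigma)$. This proves the inclusion.

Finally, let the rows of $B$ be a small multiple of an orthonormal basis of a principal subspace, and let $A=L$. Both defining inequalities are then strict, so the interior is nonempty. $\blacksquare$

## 5 Conclusion

The signal that recirculation delivers to a hidden unit is a transformed version of the output error, as shown in [2]. In a compressive network, however, the error does not vanish, and the transformation becomes decisive. With linear units and an optimal decoder, the encoder annihilates the remaining error, so the hidden layer receives no signal. With tanh units, what is left is the distortion created by the units themselves. In the setting studied here, this signal whitens the code and then, by Equation 12, drives it downhill in the variance it captures.

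The results have several limits. They concern the averaged equations, and say nothing about sampling noise at a fixed step size. They assume one hidden layer, linear outputs, no biases and elliptical data. For $k\ge2$ we have not shown that an arbitrary initialization enters the region of Theorem 4.3. The unlearning is also slow, so it is compatible with the good finite-time performance reported in [2, 4]. The rise in error in Figure 8 of [2] occurs in a much deeper network, and we do not claim that it has the same cause.

Within these limits, output recirculation cannot keep a nearly optimal, well-conditioned network near the optimum, except from a null set of weights. A physical implementation of this model would need a way to stop learning, or an additional term in the rule.
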